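# Private Stream Aggregation with Optimal Resistance to Data Pollution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an untrusted aggregator can compute a differentially private sum when $t$ of the $n$ participants try to distort it. We assume ideal secure summation with validity checks on messages, and we let the polluters choose both their data and their noise. Take inputs in $\{0,\ldots,\Delta\}$, pure $\epsilon$-differential privacy with $\epsilon\le 1$, and a constant fraction of honest participants. For each given $t\ge1$, we show that the optimal root mean squared error, against polluters who may see the honest messages, is

$$\Theta\Big(\Delta\cdot\min\Big\{n,\ \frac1\epsilon+t+\frac{t^2}{\epsilon n}\Big\}\Big).$$

One scheme has error $O(\Delta(1/\epsilon+t))$ for all $t\le\epsilon n$ at once, which matches a trusted curator. Its participants submit only randomized-response bits, and the aggregator learns their sums modulo a few chosen integers. The modular reduction is what provides pure privacy. No scheme that simply outputs a sum of noisy values can do as well: under pure privacy and with $\epsilon n\ge4$, a single polluter who sees nothing forces it to have error $\Omega(\Delta\log(\epsilon n)/\epsilon)$.

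## 1 Introduction

In the Private Stream Aggregation (PSA) scheme of Shi, Chan, Rieffel, Chow and Song [18], each participant adds noise to her value and encrypts the result. The aggregator can decrypt only the total. Since no individual contribution is visible, a malicious participant can move the total as far as she likes. Shi *et al.* call this a *data pollution* attack. They leave it outside their analysis, but suggest that participants could prove in zero knowledge that their plaintexts lie in a valid range.

This defense conflicts with the noise. The range must admit every value an honest participant might send, and a polluter can always pick the most extreme one. Exponentially tailed noise gives the best accuracy but needs a wide range. Small bounded contributions limit the polluter, but their sum has Gaussian tails, which are a poor fit for differential privacy.

We show that the conflict is unavoidable if the aggregator outputs the noisy total. We then remove it with a different way of encoding the sum, and determine the best possible error.

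### 1.1 Contributions

Throughout, $\epsilon\le1$, and at least a $\gamma$ fraction of the participants are honest. Participants choose their own coins, and nothing about a message is checked except that it is valid. In this summary $\Delta=1$ and $\gamma$ is constant.

**A construction with curator-level resistance.** We give an $(\epsilon,0)$-private scheme with error $O(1/\epsilon+t)$ against any $t\le\epsilon n$ polluters (Theorem 1). This holds even if the polluters are selected after all honest messages have been seen. Up to constants, control over the noise thus gives a polluter no more power than lying about her input. Each participant submits $O(\log\log n)$ values, and each is only checked to be $0$ or $1$.

**The optimal error for every number of polluters.** When tuned to a larger $t$, the construction has error $O(1/\epsilon+t+t^2/(\epsilon n))$. For pure privacy we prove a matching lower bound, up to the trivial error $n$, for every function of independently generated messages (Theorem 2). The third term of the lower bound uses polluters who see the honest messages. The first two terms do not, and they also hold for approximate privacy with $\delta\le\epsilon/10$.

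**A lower bound for noisy totals.** Suppose the output is a sum of independently randomized values, as in [18] with range proofs. Then, whatever the noise distributions, polluters who see nothing cause error $\Omega((t/\epsilon)\log(L/t^2))$, where $L=\min\{\epsilon n,\ln(\epsilon/4\delta)\}\ge4$ (Theorem 3).

### 1.2 Applications

**Metering and sensing.** A meter that has been tampered with controls its random number generator as well as its reading. Our guarantee needs no attestation of either.

**Polls and histograms.** Proving that an encrypted value is a bit is a standard step in electronic voting, and it is the only check we need. Running our scheme on each bin with budget $\epsilon/2$ gives a histogram with the same error bound for every bin.

## 2 Related Work

**Distributed noise.** Consider bits and constant $\gamma$. The scheme of [18] has error $O(\sqrt{\log(1/\delta)}/\epsilon)$ without pollution. Dividing one geometric variable into Pólya shares improves this to $O(1/\epsilon)$ with $\delta=0$ [2, 12]. Those shares are unbounded, and truncating them in the usual way gives error $O((1+t\log(1/\delta))/\epsilon)$. Summing randomized-response bits gives $O(\sqrt{\log(1/\delta)}/\epsilon+t)$ for large $n$ [7]. For $t\le\epsilon n$ our bound improves on both, with $\delta=0$.

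**Validity checks and certified noise.** Prio [9] and ACORN [3] check the validity of hidden inputs to a secure sum. A stronger approach generates coins that the polluters cannot choose, and verifies that the noise was computed from them [4, 10, 17]. This leaves polluters with control of their inputs only, but it needs joint coin tossing or certified seeds. Such protocols are outside our model, and the third term of our lower bound need not apply to them.

**Manipulation attacks.** Cheu, Smith and Ullman [6] study pollution in the local model. Cheu and Zhilyaev [8] and Wang *et al.* [19] study it in the shuffle model. That the costs of privacy and of false inputs add up for a trusted curator is known; see [21].

**Modular arithmetic.** Wrap-around in secure sums is usually treated as an error to be kept rare [13, 18]. Noise on circles has been used when the data are themselves directions [20]. Our decoder borrows the coarse-to-fine refinement of phase estimation [15] and its robust form [14]. The attack in Theorem 2 uses concentration of measure, as do the poisoning attacks of Mahloujifar, Diochnos and Mahmoody [16].

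**Most closely related work.** Ghazi *et al.* [11] obtain pure privacy from bounded contributions in the shuffle model, with $O_\epsilon(\log n)$ one-bit messages per participant. They also show that, for constant $\epsilon$, shuffling $o(\sqrt{\log n})$ bits per participant cannot give pure privacy and error $n^{1/2-\Omega(1)}$. With a single message, pure shuffle privacy is no more powerful than local privacy [1]. Our scheme escapes these bounds because the aggregator sees only residues. We use the digit-by-digit reduction of [11] to pass from bits to larger inputs.

## 3 Problem Definition and Overview

We describe one time period. As in [18], a stream is handled by repeating the scheme with fresh coins, and the guarantees are per period.

Participant $i\in[n]$ holds $x_i\in\{0,\ldots,\Delta\}$, and the goal is to estimate $\mathsf{sum}(\mathbf x)=\sum_i x_i$. In a *scheme*, she computes a message $y_i=\chi_i(x_i,r_i)$, where the coins $r_1,\ldots,r_n$ are independent. A countable set $V_i$ of *valid* messages contains everything she might honestly send, on any input. The aggregator outputs $f(\mathbf y)$ for a function $f:V\to\mathbb R$, where $V=\prod_iV_i$. This is the general setting of Remark 1 in [18], with validity checks added. Two special cases matter.

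- In an **additive** scheme, $V_i\subset\mathbb R$ and $f(\mathbf y)=\sum_i y_i$. This covers every decoder that is affine in the messages. It includes the scheme of [18] with a range check that rules out overflow.
- In a **modular** scheme, the messages lie in a finite abelian group and the aggregator learns only their sum, which it decodes in any way it likes.

We treat the secure sum and the validity check as ideal. When they are implemented cryptographically, privacy holds in the corresponding computational sense. Section 8 explains how to use the encryption scheme of [18] itself.

### 3.1 Overview of Our Solution

Suppose the aggregator learns a count modulo $M$, with binomial noise of variance $s^2$. We show that the privacy loss is $O(M/s^2)$ for *every* outcome. So noise of size about $\sqrt{M/\epsilon}$ gives pure privacy, and this is much smaller than $M$ when $M\gg1/\epsilon$.

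An aggregator who already knows the count to within a fraction of $M$ can therefore refine its estimate to within about $\sqrt{M/\epsilon}$. Starting from $M\approx n$, after $O(\log\log n)$ refinements it reaches the fixed point $1/\epsilon$. No refinement depends on the outcome of another, so all messages can be sent at once.

## 4 Formal Privacy and Accuracy Notions

### 4.1 Distributed Differential Privacy

A random variable $Y(\mathbf x)$ is *$(\epsilon,\delta)$-private* if $\Pr[Y(\mathbf x)\in E]\le e^\epsilon\Pr[Y(\mathbf x')\in E]+\delta$ for all events $E$ and all $\mathbf x,\mathbf x'$ differing in one coordinate.

**Definition 1.** A modular scheme is *$(\epsilon,\delta)$-DD-private with honest fraction $\gamma$* if $\sum_{i\in H}y_i$ is $(\epsilon,\delta)$-private for every $H\subseteq[n]$ with $|H|\ge\gamma n$. A scheme of any kind is *$(\epsilon,\delta)$-output-private* if $f(\mathbf y)$ is $(\epsilon,\delta)$-private when everyone is honest.

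The first notion is the distributed differential privacy of [18], applied to the group sum. It implies the second. Our construction meets the first, and our lower bounds assume only the second.

### 4.2 Error under Pollution

Let $d$ denote Hamming distance on $V$.

**Definition 2.** The error against $t$ *informed* polluters is

$$\mathsf{Err}(t)=\max_{\mathbf x}\Big(\mathbb E\sup_{\mathbf y'\in V:\ d(\mathbf y,\mathbf y')\le t}\big(f(\mathbf y')-\mathsf{sum}(\mathbf x)\big)^2\Big)^{1/2}.$$

The error $\mathsf{Err}^{\mathrm{blind}}(t)$ against *blind* polluters is defined likewise, except that the set of at most $t$ polluters and their valid messages are fixed before the honest coins are drawn.

Clearly $\mathsf{Err}^{\mathrm{blind}}(t)\le\mathsf{Err}(t)$. By averaging, both quantities also bound the error under randomized attacks of their kind.

## 5 Achieving Pure Privacy with One-Bit Messages

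### 5.1 Intuition

Binomial noise fails to give good pure privacy because neighboring probabilities have large ratios far from the mean. After reduction modulo $m$, an outcome far in the tail cannot be told apart from a more likely outcome near the mean. We make this precise by showing that the conditional mean, given any residue, stays within $m$ of the true mean.

**Lemma 1 (Wrapped binomials).** *Let $S\sim\mathrm{Bin}(N,p)$ with $N\ge1$ and $0<p<1$, and let $v=Np(1-p)$. For an integer $m\ge1$, put $W(a)=\Pr[S\equiv a \pmod m]$. Then for every $a$,*

$$W(a\pm1)\ge(1-m/v)\,W(a).$$

*Proof.* Let $q=1-p$ and $P(k)=\Pr[S=k]$. We may assume $W(a)>0$. For a residue $c$ with $W(c)>0$, put $\mu_c=\mathbb E[S\mid S\equiv c]$.

Fix such a $c$, and write $a\equiv c+\rho$ with $0\le\rho<m$. Put $F(\ell)=P(c+m\ell)$ and $G(\ell)=P(c+\rho+m\ell)$ for $\ell\in\mathbb Z$. Since $P$ is log-concave and is supported on an interval, $F(\ell)G(\ell')\le G(\ell)F(\ell')$ whenever $\ell<\ell'$. Hence

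$$\sum_{\ell,\ell'}(\ell'-\ell)\,G(\ell)F(\ell')\ge0.$$

This says that the mean of $\ell$ under the normalized weights $G$ is at most its mean under the normalized weights $F$. Therefore $\mu_a\le\mu_c+\rho$. Averaging over $c$ with weights $W(c)$ gives $\mu_a\le Np+m-1$.

For $0\le k\le N$ we have $P(k+1)=P(k)\varphi(k)$, where $\varphi(k)=\frac{(N-k)p}{(k+1)q}$. The function $\varphi$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,

$$\frac{W(a+1)}{W(a)}\ge\mathbb E[\varphi(S)\mid S\equiv a]\ge\varphi(Np+m-1)\ge\frac{v-mp}{v+mq}\ge1-\frac mv.$$

Applying the same argument to $N-S$ gives the bound for $W(a-1)$. □

### 5.2 Basic Construction

Let the inputs be bits, and write $X=\mathsf{sum}(\mathbf x)$. A *level* is specified by a noise scale $s>0$ and a modulus $m$. Define

$$\beta=(1+4s^2/n)^{-1/2},\qquad p=(1-\beta)/2.$$

Each participant flips her bit with probability $p$ and submits the result. The valid messages are $0$ and $1$. The aggregator learns the sum modulo $m$.

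The integer sum $S$ of the honest bits has mean $np+\beta X$ and variance $np(1-p)=\beta^2s^2$. Pollution replaces it by some $S'$ with $|S'-S|\le t$. The aggregator can compute $(S'-np)/\beta$ modulo the *period* $T=m/\beta$. This quantity equals $X+\nu+a$, where $\nu=(S-\mathbb ES)/\beta$ and

$$\mathbb E\nu=0,\qquad \mathbb E\nu^2=s^2,\qquad |a|\le t/\beta,\qquad 1/\beta\le1+2s/\sqrt n. \tag{1}$$

**Lemma 2 (Privacy of one level).** *Suppose $\gamma n\ge2$ and $T\le\gamma s^2/8$. Then the level is $(12T/(\gamma s^2),\,0)$-DD-private with honest fraction $\gamma$.*

*Proof.* Fix $H$, and let $i\in H$ be the participant whose input changes. Among the other members of $H$, some $N\ge(|H|-1)/2\ge\gamma n/4$ have a common input. Their bits sum to a binomial variable of variance $v\ge\gamma\beta^2s^2/4$. Let $W$ be its law modulo $m$. Adding the independent bits of the remaining members is post-processing, so we ignore them.

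After participant $i$'s bit is added, residue $c$ has probability $(1-p)W(c)+pW(c-1)$ if $x_i=0$, and $pW(c)+(1-p)W(c-1)$ if $x_i=1$. Unless both vanish, their ratio is

$$\frac{1+\beta\eta}{1-\beta\eta},\qquad\text{where }\ \eta=\frac{W(c)-W(c-1)}{W(c)+W(c-1)}.$$

Lemma 1 gives $|\eta|\le m/v$, so $\beta|\eta|\le4T/(\gamma s^2)\le1/2$. The claim follows because $\ln\frac{1+z}{1-z}\le3z$ on $[0,1/2]$. □

## 6 Achieving Resistance to Pollution

### 6.1 Intuition

We combine levels whose periods range from about $1/(\gamma\epsilon)$ to above $n$. Two requirements determine how the privacy budget is shared among them.

- **Accuracy.** The finest level determines the error without pollution, so it needs a constant share.
- **Correct unwrapping.** By (1), a noisier level gives polluters more leverage. We pick a period $R$ that exceeds the damage they can do, and give that level a constant share too. Damage at coarser levels is then removed during decoding.

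### 6.2 The Full Construction

**Theorem 1 (Pure privacy with low error under pollution).** *Let $0<\epsilon\le1$, $2/n\le\gamma\le1$ and $0\le\tau\le n$. There is a modular scheme that is $(\epsilon,0)$-DD-private with honest fraction $\gamma$ and satisfies, for every $t\le\tau$,*

$$\mathsf{Err}(t)=O\Big(\Delta\Big(\frac1{\gamma\epsilon}+t+\frac{t\tau}{\gamma\epsilon n}\Big)\Big).$$

*A message consists of $O(\log(2\Delta)\log\log(4n))$ bits, each summed in its own cyclic group, and all bit strings are valid. The implied constants are absolute.*

We first treat $\Delta=1$, without optimizing constants. Put $A=144/(\gamma\epsilon)$. Let $R=A4^r$, where $r\ge0$ is the least integer with

$$R\ge\max\{64\tau,\ 2^{14}A\tau^2/n\}.$$

Define $M_j=A4^{k_j}$, where $k_0=0$ and

$$k_{j+1}=\begin{cases}\min\{r,\ k_j+1+\lfloor k_j/4\rfloor\}&\text{if }k_j<r,\\ k_j+1+\lfloor(k_j-r)/4\rfloor&\text{if }k_j\ge r.\end{cases}$$

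Stop at the first $J$ with $M_J>4n$. First $k_j$, and then $k_j-r$, grows geometrically, so $J=O(\log\log(4n))$. Set

$$w_j=(A/M_j)^{1/3}+\min\{M_j/R,\ (R/M_j)^{1/3}\},\qquad s_j^2=AM_j/w_j.$$

Level $j$ has noise scale $s_j$, the resulting $\beta_j$ and $p_j$, and modulus $m_j=\lceil\beta_jM_j\rceil$. Its period is $T_j=m_j/\beta_j$.

> **Algorithm 1: Pollution-resistant aggregation of bits.**
>
> *Participant $i$.* For $j=0,\ldots,J$ independently, flip $x_i$ with probability $p_j$ and submit the result to a secure sum modulo $m_j$.
>
> *Aggregator.* Receive the residues $\sigma_0,\ldots,\sigma_J$, and set $z_{J+1}=0$. For $j=J,\ldots,0$, let $z_j$ be a point of $(\sigma_j-np_j)/\beta_j+T_j\mathbb Z$ nearest to $z_{j+1}$. Output $z_0$.

The two terms of $w_j$ give, respectively,

$$s_j\le A(M_j/A)^{2/3}\le M_j,\qquad s_j\le\sqrt{AR}\,\max\{1,M_j/R\}^{2/3}. \tag{2}$$

Since $n\ge2$ and $M_j\ge144$, (1) and (2) imply $1/\beta_j\le2M_j$. Thus $\beta_jM_j\ge1/2$, and so

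$$M_j\le T_j\le2M_j,\qquad T_{j+1}\ge2T_j. \tag{3}$$

**Lemma 3.** *Algorithm 1 is $(\epsilon,0)$-DD-private with honest fraction $\gamma$.*

*Proof.* By (3), $T_j/(\gamma s_j^2)\le2w_j/(\gamma A)=\epsilon w_j/72$. This is below $1/8$ because $w_j\le2$. By Lemma 2, level $j$ has privacy loss at most $\epsilon w_j/6$. The levels use independent coins, so their losses add. The $k_j$ are distinct nonnegative integers, and hence

$$\sum_jw_j\le\sum_{k\ge0}4^{-k/3}+\sum_{k\ge0}4^{-k}+\sum_{k\ge1}4^{-k/3}<6.\qquad\square$$

### 6.3 Analyzing Utility

The decoder does not know which levels have been overwhelmed by noise or pollution. It does not need to, because the levels below a given one can move the estimate by at most half the sum of their periods.

**Lemma 4.** *For every $t\le\tau$, Algorithm 1 has $\mathsf{Err}(t)=O(A+t+At\tau/n)$.*

Appendix A proves Lemma 4 and then completes the proof of Theorem 1 for general $\Delta$.

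## 7 Lower Bounds

Our first lower bound applies to every scheme, even one that protects nothing but its final output.

**Theorem 2 (All schemes).** *Let $0<\epsilon\le1$ and $1\le t\le n$. Every $(\epsilon,\delta)$-output-private scheme with $\delta\le\epsilon/10$ satisfies*

$$\mathsf{Err}^{\mathrm{blind}}(t)\ge\Delta\max\Big\{\frac t2,\ \frac1{24}\min\Big\{n,\frac1\epsilon\Big\}\Big\}.$$

*If $\delta\le(\epsilon/10)\,e^{-t^2/(4n)}$, then also*

$$\mathsf{Err}(t)\ge\frac\Delta{24}\min\Big\{n,\ \frac1\epsilon+\frac{t^2}{\epsilon n}\Big\}.$$

Take $\tau=t$ in Theorem 1 and clip the output to $[0,n\Delta]$. Together with Theorem 2, this gives the rate stated in the abstract.

**Corollary 1.** *Fix $\gamma\in(0,1]$. For $n\ge2/\gamma$, $0<\epsilon\le1$ and $1\le t\le n$, the optimal $\mathsf{Err}(t)$ among $(\epsilon,0)$-DD-private modular schemes with honest fraction $\gamma$ is*

$$\Theta\Big(\Delta\min\Big\{n,\ \frac1\epsilon+t+\frac{t^2}{\epsilon n}\Big\}\Big).$$

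*The optimum among all $(\epsilon,0)$-output-private schemes has the same order.*

Our second lower bound shows that no choice of noise distribution and valid range would have given Theorem 1 with the decoder of [18].

**Theorem 3 (Additive schemes).** *Let $0<\epsilon\le1$ and $1\le t\le n$. Put $L=\min\{\epsilon n,\ln(\epsilon/(4\delta))\}$, with $L=\epsilon n$ when $\delta=0$, and suppose $L\ge4$. Every $(\epsilon,\delta)$-output-private additive scheme satisfies*

$$\mathsf{Err}^{\mathrm{blind}}(t)\ge\frac{\Delta t}{20\epsilon}\ln\frac L{t^2}.$$

For example, take $\delta=0$, constant $\gamma$, and $1/\epsilon\le t\le(\epsilon n)^{1/3}$. Every additive scheme is then worse than ours by a factor $\Omega(\log(\epsilon n)/\epsilon)$. Both theorems are proved in Appendix B.

## 8 Extensions and Variants

We describe these variants for $\Delta=1$.

**Using sums over the integers.** The encryption scheme of [18] reveals an integer sum from a polynomial range. Participants can hide everything but its residue themselves. Put $\theta=\epsilon/(n(J+1))$. At level $j$, each participant adds $m_jg$ to her bit, where $g$ is a fresh integer with $\Pr[g=k]\propto e^{-\theta|k|}$.

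Let $S$ be the sum of the bits over $H$, and let $\pi$ be the law of the sum of the $g$'s over $H$. The total equals $u$ with probability

$$\sum_{0\le k\le n,\ k\equiv u\ (\mathrm{mod}\ m_j)}\Pr[S=k]\ \pi\big((u-k)/m_j\big).$$

The values of $\pi$ in this sum do not depend on the inputs, and they are within a factor $e^{\theta n}$ of one another. So each level loses at most $\theta n$ more than before, and the total loss is at most $2\epsilon$.

Now replace $g$ by $0$ whenever $|g|>\Gamma=\lceil\theta^{-1}\ln(20n(J+1)/\delta)\rceil$. This changes an execution with probability at most $\delta/10$. Since $1+e^{2}<10$, the result is $(2\epsilon,\delta)$-private for every $H$ of size at least $\gamma n$. A plaintext is valid if it equals $b+m_jg$ with $b\in\{0,1\}$ and $|g|\le\Gamma$. The aggregator reduces modulo $m_j$, so the error is unchanged. All plaintexts are polynomially bounded in $n$, $1/\epsilon$ and $\log(1/\delta)$.

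**No prior bound on the number of polluters.** One $(\epsilon,0)$-DD-private scheme achieves $\mathsf{Err}(t)=O(A+t+K)$ for all $t\le n$, where $K=At^2\ln A/n$. For constant $\gamma$ this loses a factor $O(\log(2/\epsilon))$, in the third term only. It uses $O(\log n)$ levels, given by

$$k_j=j,\qquad w_j=(A/M_j)^{1/3}+\min\{AM_j/n,\ 1/\ln A\}.$$

The second terms sum to at most $4/3$ over the levels with $M_j\le n/A$. There are at most $3+\log_4A$ other levels. Hence $\sum_j w_j<6$, and Lemma 3 still holds.

The bound on the noise in Appendix A is unchanged. For the pollution, $s_j^2\le\max\{n,AM_j\ln A\}$, so

$$t/\beta_j\le3t+2\sqrt{KM_j}\le3t+64K+M_j/64.$$

For $j=0$ this is $O(A+t+K)$. A level $j\ge1$ contributes to the maximum in (5) only if $t/\beta_j\ge M_j/32$, and then $t/\beta_j\le6t+128K$.

**Approximate privacy.** Let $0<\delta<1$ and $\ell=\ln(8/\delta)$. If $n\ge A^2\ell$, one $(2\epsilon,\delta)$-DD-private scheme has $\mathsf{Err}(t)=O(A+t)$ for all $t\le n$.

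Let $R$ be the least $A4^r\ge A\ell$, and stop the sequence of levels at $M_J=R$. Add a top level with $s=A\sqrt\ell$ and modulus $n+1$. It reveals its integer sum, whose debiased value we use as $z_{J+1}$.

For privacy, the top level has variance $v=\beta^2s^2\ge s^2/5\ge 4\ell$. By Bernstein's inequality, its sum over $H$ is within $3\sqrt{v\ell}$ of its mean except with probability $\delta/4$. So two neighboring inputs share a window of $m\le7\sqrt{v\ell}=7\beta A\ell$ consecutive integers, inside which the sum is determined by its residue modulo $m$. By Lemma 2 with $T\le7A\ell$, that residue is $(\epsilon,0)$-private. The top level is therefore $(\epsilon,(1+e^\epsilon)\delta/4)$-private, and Lemma 3 covers the other levels.

For accuracy, every level has $1/\beta\le5$. By a fourth-moment bound, the top level adds $O(s^4/R^2)=O(A^2)$ to $\mathbb EZ^2$ in Appendix A.

## 9 Open Research Challenges

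**Few honest participants.** Our error grows as $1/\gamma$, whereas $1/\sqrt\gamma$ is achievable without pollution. Our bounds are tight only for constant $\gamma$.

**Many blind polluters.** For $t\le\epsilon n$, blind and informed polluters cause the same optimal error up to constants. We do not know the optimal error against larger blind coalitions.

**Unknown coalitions and shorter messages.** Can one purely private scheme match Corollary 1 for all $t$, without the factor $\log(2/\epsilon)$? Are $\log\log n$ levels necessary?

## A Proof of Utility

We begin with a deterministic property of the decoder.

**Lemma 5 (Unwrapping).** *Let $T_0,\ldots,T_J>0$ satisfy $T_{j+1}\ge2T_j$, and put $T_{-1}=0$. Let $z_{J+1}=X+e_{J+1}$. For $j=J,\ldots,0$, let $z_j$ be a point of $X+e_j+T_j\mathbb Z$ nearest to $z_{j+1}$. Let $h\in\{0,\ldots,J+1\}$ be the largest index with $|e_h|\ge T_{h-1}/4$. Then $|z_0-X|\le7|e_h|$.*

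*Proof.* If $z_{j+1}=X+e_{j+1}$ and both $|e_{j+1}|$ and $|e_j|$ are below $T_j/4$, then $z_j=X+e_j$. By downward induction, $z_j=X+e_j$ for all $j>h$.

If $h=J+1$, or if $h\le J$ and $|e_h|<T_h/4$, then also $z_h=X+e_h$. Otherwise,

$$|z_h-X|\le|z_h-z_{h+1}|+|e_{h+1}|\le3T_h/4\le3|e_h|.$$

So $|z_h-X|\le3|e_h|$ in all cases. Each later step $j$ moves the estimate by at most $T_j/2$. Hence $|z_0-z_h|\le\sum_{0\le j<h}T_j/2\le T_{h-1}\le4|e_h|$. □

**Proof of Lemma 4.** The recursion gives $k_j\le1+\frac54k_{j-1}$. The sequence cannot skip $r$, so $k_j>r$ implies $k_j-r\le1+\frac54(k_{j-1}-r)$. Thus, for $j\ge1$,

$$M_{j-1}\ge\frac A4\Big(\frac{M_j}A\Big)^{4/5},\qquad\text{and}\qquad M_{j-1}\ge\frac R4\Big(\frac{M_j}R\Big)^{4/5}\ \text{ if }M_j>R. \tag{4}$$

Apply Lemma 5 with $e_j=\nu_j+a_j$ as in (1), and with $e_{J+1}=-X$. Since $X\le n<T_J/4$, we have $h\le J$. Put $M_{-1}=0$. By (3), the larger of $|\nu_h|$ and $|a_h|$ is at least $|e_h|/2\ge M_{h-1}/8$. Therefore, whatever the polluters do,

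$$|z_0-X|\le14Z+14\max\{t/\beta_j:\ t/\beta_j\ge M_{j-1}/8\}, \tag{5}$$

where

$$Z=\max_j\ |\nu_j|\cdot\mathbf 1\big[|\nu_j|\ge M_{j-1}/8\big].$$

The variable $Z$ depends only on the unpolluted messages. We bound the two terms of (5) separately.

*Noise.* We use Rosenthal's inequality [5]: a sum of independent centered variables, each bounded by $1$ in absolute value and with total variance $v$, has twentieth moment $O(v^{10}+v)$. The variable $\beta_j\nu_j$ is such a sum, with $v=\beta_j^2s_j^2=(s_j^{-2}+4/n)^{-1}$. Since $s_j^2\ge A^2/2$ and $n\ge2$, we have $v\ge1/3$. Hence $\mathbb E\nu_j^{20}=O(s_j^{20})$.

Write $u_j=M_j/A\ge4^j$. By (2) and (4),

$$\mathbb EZ^2\le s_0^2+\sum_{j\ge1}\frac{\mathbb E\nu_j^{20}}{(M_{j-1}/8)^{18}}=O(A^2)\Big(1+\sum_{j\ge1}u_j^{40/3-72/5}\Big)=O(A^2),$$

because the exponent equals $-16/15$.

*Pollution.* Put $\kappa=1+2\sqrt{AR/n}$. By (1) and (2), $1/\beta_j\le\kappa\max\{1,M_j/R\}^{2/3}$. The choice of $R$ gives $\kappa\tau\le R/64+R/64=R/32$. If $M_j>R$, then (4) yields

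$$\frac t{\beta_j}\le\frac R{32}\Big(\frac{M_j}R\Big)^{2/3}<\frac R{32}\Big(\frac{M_j}R\Big)^{4/5}\le\frac{M_{j-1}}8.$$

Such levels do not appear in the maximum in (5), which is therefore at most $\kappa t$. Finally, $R=O(A+\tau+A\tau^2/n)$, so

$$\kappa t=O\Big(t+\frac{At}{\sqrt n}+t\sqrt{\frac{A\tau}n}+\frac{At\tau}n\Big)=O\Big(A+t+\frac{At\tau}n\Big).$$

The last step uses $t/\sqrt n\le1+t\tau/n$ and $\sqrt z\le1+z$. □

**Proof of Theorem 1.** Lemmas 3 and 4 give the case $\Delta=1$. In general, write each input with $\lfloor\log_2\Delta\rfloor+1$ binary digits, numbered $c=0,1,\ldots$ from the most significant. Digit $c$ has weight at most $\Delta2^{-c}$. Run Algorithm 1 on digit $c$ with budget $\epsilon_c=\epsilon2^{-c/2}/4$, and output the weighted sum of the estimates.

The budgets sum to less than $\epsilon$. By the triangle inequality in $L^2$, the error is at most

$$\sum_c\Delta2^{-c}\cdot O\Big(\frac{2^{c/2}}{\gamma\epsilon}+t+\frac{2^{c/2}\,t\tau}{\gamma\epsilon n}\Big),$$

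which has the claimed order. □

## B Proofs of the Lower Bounds

By restricting the inputs to $\{0,\Delta\}$ and rescaling, we may assume $\Delta=1$. Let $\Pr_k$ refer to an honest execution on the input $1^k0^{n-k}$. Suppose an $(\epsilon,\delta)$-output-private scheme has root mean squared error at most $\alpha$ without pollution. Markov's inequality gives $\Pr_k[f\ge k-2\alpha]\ge3/4$. Applying privacy $k$ times gives $\Pr_k[E]\le e^{\epsilon k}(\Pr_0[E]+\delta/\epsilon)$ for every event $E$. Hence

$$\Pr\nolimits_0[f\ge k-2\alpha]\ge\tfrac34e^{-\epsilon k}-\delta/\epsilon\qquad(0\le k\le n). \tag{6}$$

**Proof of Theorem 2.** Let $\alpha$ be either $\mathsf{Err}^{\mathrm{blind}}(t)$ or $\mathsf{Err}(t)$, and assume it is finite. On input $0^n$, blind polluters can imitate an honest execution on $1^t0^{n-t}$. The same output is then within $\alpha$ of both $0$ and $t$ in $L^2$, so $\alpha\ge t/2\ge1/2$.

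Put $k=\lfloor4\alpha\rfloor+1\le6\alpha$. If $k>n$, then $\alpha\ge n/6$ and we are done. Otherwise, let $E=\{\mathbf y\in V:f(\mathbf y)\ge k-2\alpha\}$. This set is nonempty, and $f>2\alpha$ on it, so $\Pr_0[E]\le1/4$. With $\delta\le\epsilon/10$, (6) gives $\frac34e^{-\epsilon k}\le0.35$. Thus $\epsilon k\ge1/4$ and $\alpha\ge1/(24\epsilon)$, which proves the first claim.

Now take $\alpha=\mathsf{Err}(t)$, and let $D=d(\mathbf y,E)$ under $\Pr_0$. Informed polluters can force $f>2\alpha$ whenever $D\le t$. So $\Pr_0[D>t]\ge3/4$.

Changing one of the $n$ independent messages changes $D$ by at most $1$. McDiarmid's inequality [5] states that such a variable deviates from its mean $\mu$ by at least $u\ge0$, in a given direction, with probability at most $e^{-2u^2/n}$. Therefore

$$\Pr\nolimits_0[E]\cdot\Pr\nolimits_0[D>t]\le\exp\Big(-\frac{2\mu^2+2\max\{t-\mu,0\}^2}n\Big)\le e^{-t^2/n}.$$

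So $\Pr_0[E]\le\frac43e^{-t^2/n}$. Combining this with $\Pr_0[E]\le\frac14$ gives

$$\Pr\nolimits_0[E]\le\big(\tfrac14\big)^{3/4}\big(\tfrac43e^{-t^2/n}\big)^{1/4}\le0.4\,e^{-t^2/(4n)}.$$

By (6) and the assumption on $\delta$, we get $\frac34e^{-\epsilon k}\le\frac12e^{-t^2/(4n)}$. Hence

$$6\epsilon\alpha\ge\epsilon k\ge\ln\frac32+\frac{t^2}{4n}\ge\frac14\Big(1+\frac{t^2}n\Big).\qquad\square$$

**Proof of Theorem 3.** Let $\alpha=\mathsf{Err}^{\mathrm{blind}}(t)$, which is at least $t/2$ by the imitation argument above. If $\alpha\ge L/(20\epsilon)$ we are done, since $t\ln(L/t^2)\le L$. So assume $\alpha<L/(20\epsilon)$.

Let $B_i=\sup V_i-\inf V_i$, and let $C$ consist of $t$ participants with the largest $B_i$. They can all send values near the top of their ranges, or all near the bottom. The two resulting outputs differ by a constant, and each is within $\alpha$ of the true sum in $L^2$. Hence $\sum_{i\in C}B_i\le2\alpha$. It follows that $B_i\le B:=2\alpha/t$ for every $i\notin C$.

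Consider an honest execution on input $0^n$, and put $Y=\sum_{i\notin C}(y_i-\mathbb Ey_i)$. We have $|\mathbb Ef|\le\alpha$, and the members of $C$ deviate from their means by at most $2\alpha$ in total. So $f\le Y+3\alpha$. By independence, $\mathrm{Var}\,Y\le\mathrm{Var}f\le\alpha^2$.

Take $k=\lfloor L/\epsilon\rfloor\le n$ and $u=L/(2\epsilon)$. Since $L\ge4$ and $\epsilon\le1$,

$$k-5\alpha\ge(L-1-L/4)/\epsilon\ge u.$$

The definition of $L$ gives $\delta/\epsilon\le e^{-L}/4$. So (6) implies

$$\Pr\nolimits_0[Y\ge u]\ge\Pr\nolimits_0[f\ge k-2\alpha]\ge e^{-L}/2\ge e^{-2L}.$$

By Bennett's inequality [5], a sum of independent centered variables, each at most $B$ and with total variance at most $\alpha^2$, reaches $u$ with probability at most $(e\alpha^2/(uB))^{u/B}$. Put $\lambda=\epsilon\alpha/t$. Then $u/B=L/(4\lambda)$ and $\alpha^2/(uB)=\lambda t^2/L$. Therefore

$$e^{-2L}\le\big(e\lambda t^2/L\big)^{L/(4\lambda)}.$$

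Taking logarithms gives $\ln(L/t^2)\le8\lambda+1+\ln\lambda\le9\lambda$. Thus $\alpha\ge\frac t{9\epsilon}\ln(L/t^2)$, which implies the claim. □
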